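# NEGATIVE ASSOCIATION OF THE SPACINGS OF INTERACTING POINTS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Points on a line or a circle interact in pairs through a convex potential $V$, and each spacing carries an arbitrary log concave weight. We prove that the spacings are negatively associated (NA) under two conditions. First, $V''$ is a positive mixture of the kernels $\sinh^{-2}\{\lambda(t-u)/2\}$, with a common $\lambda$ and poles outside the range of distances, or of their limiting forms; on a circle it must also be symmetric. Second, the coupling constants satisfy a four-point inequality. This inequality holds automatically for products of charges, and it is necessary if NA is to persist for all charges and weights. There is no restriction on the temperature or the number of points.

Examples are (a) the exponentially screened Coulomb gas, (b) convex Riesz gases with exponent $-2\le s\le0$ on the line and $-1<s\le0$ on the circle, and (c) the ratios of successive eigenvalues of a nonsingular null Wishart matrix. Riesz gases with $s>0$ are not covered.

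*Key words and phrases.* Negative association, spacings, pair potentials, Riesz gas, eigenvalue ratios, electrical networks.

## 1. Introduction and summary.

A random vector is NA if increasing functions of disjoint groups of its coordinates never have positive covariance. Joag-Dev and Proschan (1983), using a theorem of Efron (1965), showed that independent log concave variables become NA when their sum is fixed. Such variables, if positive, are the spacings of points on a circle of which only neighbors interact. This paper asks what happens when every pair of points interacts.

With a convex pair potential, enlarging one spacing tends to shrink a second, provided the remaining free spacings are held fixed. But it also shrinks a third, which in turn enlarges the second. These indirect effects alternate in sign and need not be small. Indeed, convexity alone does not give NA (Theorem 2.9).

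Our main result, Theorem 2.4, establishes NA for a family of potentials indexed by a rate $\lambda\ge0$ and a measure. It allows unequal couplings subject to a four-point inequality, and Theorem 2.9 shows that this inequality cannot be weakened if all charges and weights are allowed. We do not characterize the potentials completely; Remark 2.11 describes what is left open. Section 3 treats screened and Riesz gases, eigenvalue ratios, and grouped categorical data.

The closest work we know concerns one or two spacings at a time. Li, Hu and Li (2008) studied bivariate dependence for spacings of independent samples. For the logarithmic potential at $\beta=2$, Riser, Tian and Kanzieper (2023) derived an expansion of spacing covariances at large lags, with the negative leading term predicted by Dyson. Boursier (2022) obtained decay rates for circular Riesz gases with $s>0$, $s\ne1$, and for $0<s<1$ found some negatively correlated pairs at every large scale. Convexity is used by Johnston (2026) to control single eigenvalue gaps, and by Pei (2026) to control displacements when $-1<s<0$. Our result gives the sign for arbitrary monotone functions in every finite system of the stated class.

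The proof takes two copies of the system and replaces the two positions of each point by a $2\times2$ positive definite matrix. A covariance then becomes an average of voltage drops in electrical networks, and a matrix inequality fixes the sign of each drop. Several ingredients are borrowed. Duplicate variables go back to Ginibre (1970). Adding two coordinates together with a determinant is the dimensional reduction of Parisi and Sourlas (1979) and Brydges and Imbrie (2003). Our coordinates are those of the hyperbolic sigma model, and Lemma 2.7 is akin to the Ward identities of Disertori, Spencer and Zirnbauer (2010). Lemma 2.5 resembles sign properties of planar networks (Curtis, Ingerman and Morrow, 1998). Lemma 2.8 adapts an argument of Feder and Mihail (1992).

We use the following standard facts. NA passes to increasing functions of disjoint groups of coordinates (Property $P_6$ of Joag-Dev and Proschan). It can be checked on bounded continuous functions, and so survives weak limits. Two decreasing functions of one real variable have nonnegative covariance (Tchebycheff's inequality). Finally,

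$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid Z)+\operatorname{Cov}\{E(f\mid Z),E(g\mid Z)\}.\tag{1.1}$$

Monotonicity is meant in the weak sense. For Hermitian matrices, $P<Q$ means that $Q-P$ is positive definite.

## 2. Theoretical results.

DEFINITION 2.1. Let $n\ge1$ and $0<L\le\infty$. A *configuration* is a set of points $x_0<\cdots<x_n$ with $x_n-x_0<L$, taken up to translation. Reading indices modulo $n+1$, put $G_a=x_a-x_{a-1}$. Thus $G_0=x_0-x_n$ and $\sum_{a=0}^nG_a=0$. On a circle of length $L$, the last spacing is $L+G_0$. We give $(G_1,\dots,G_n)$ a density proportional to

$$\prod_{a=0}^n h_a(G_a)\,\exp\Big\{-\sum_{i<j}b_{ij}V(x_j-x_i)\Big\}.\tag{2.1}$$

Here $b_{ij}>0$, the weights $h_a:\mathbb R\to[0,\infty)$ are log concave, and the integral over configurations is assumed finite and positive.

DEFINITION 2.2. A symmetric array $c_{ij}>0$, $i\ne j$, is *uncrossing* if

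$$c_{ik}c_{jl}\le c_{il}c_{jk}\quad\text{and}\quad c_{ik}c_{jl}\le c_{ij}c_{kl}\qquad\text{whenever } i<j<k<l.\tag{2.2}$$

If the indices are placed on a circle, the left sides belong to a pair of crossing chords. This makes three properties evident.

PROPERTY $U_1$. A cyclic relabelling of an uncrossing array is uncrossing.

PROPERTY $U_2$. For positive *charges* $q_i$, the array $q_iq_j$ is uncrossing. Entrywise products of uncrossing arrays are uncrossing.

PROPERTY $U_3$. An uncrossing array remains so when the entries $c_{a-1,a}$ are increased.

DEFINITION 2.3. Put $S_\lambda(t)=(2/\lambda)\sinh(\lambda t/2)$ and $S_0(t)=t$. A potential $V$ on $(0,L)$ is *admissible* if

$$V''(t)=\alpha e^{-\lambda t}+\alpha'e^{\lambda t}+\int_{\mathbb R\setminus(0,L)}\frac{\mu(du)}{S_\lambda(t-u)^2}\in(0,\infty),\qquad 0<t<L,\tag{2.3}$$

for some $\lambda,\alpha,\alpha'\ge0$ and some measure $\mu\ge0$. If $L=\infty$ we require $\alpha'=0$. If $L<\infty$ we require $V''(L-t)=V''(t)$.

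**THEOREM 2.4.** *Let $V$ be admissible and $(b_{ij})$ uncrossing. Then $(G_0,G_1,\dots,G_n)$ is NA under every law of the form* (2.1).

The proof rests on four lemmas. The first says that in an uncrossing network the voltage falls steadily around the circle.

**LEMMA 2.5.** *Let $(c_{ij})$ be uncrossing. Suppose $\sum_{j\ne i}c_{ij}(v_i-v_j)=0$ for $0<i<n$, and $v_0\ge v_n$. Then $v_0\ge v_1\ge\cdots\ge v_n$.*

PROOF. For $1\le i\le n-2$, the second inequality in (2.2) gives

$$\max_{j<i}\frac{c_{i+1,j}}{c_{ij}}\le\min_{j>i+1}\frac{c_{i+1,j}}{c_{ij}}.$$

Choose $r_1,\dots,r_{n-1}>0$ with $r_i/r_{i+1}$ between the two sides. Then

$$r_ic_{ij}\ge r_{i+1}c_{i+1,j}\ \ (j<i),\qquad r_ic_{ij}\le r_{i+1}c_{i+1,j}\ \ (j>i+1).\tag{2.4}$$

Scale the $r_i$ so that $r_i\sum_{j\neq i}c_{ij}\le\frac12$. Let a Markov chain be absorbed at $0$ and $n$, and from any other state $i$ jump to $j\ne i$ with probability $r_ic_{ij}$.

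The probability of being in $\{k,\dots,n\}$ after one step is at least as large from $i+1$ as from $i$. This is trivial if either state is absorbing. Otherwise it follows from (2.4) when $k\ne i+1$, and from the holding probabilities being at least $\frac12$ when $k=i+1$. The chain is therefore stochastically monotone, and the probability $\pi_i$ of absorption at $n$ increases with the starting point $i$. Since $v$ is harmonic for the chain, $v_i=v_0+(v_n-v_0)\pi_i$. □

We call an admissible potential *elementary* if $\lambda=1$, $\alpha=\alpha'=0$, and $\mu$ has finite support. Writing $\zeta=e^u$, we then have

$$V'(t)=\text{const}-\sum_\zeta\frac{\mu_\zeta\,\zeta}{e^t-\zeta},\qquad \mu_\zeta>0,\quad\zeta\in(0,1]\cup[e^L,\infty).\tag{2.5}$$

Let $P,Q$ be positive definite $2\times2$ Hermitian matrices with $P<Q<e^LP$; the last condition is void if $L=\infty$. Denote the eigenvalues of $P^{-1}Q$ by $e^{m\pm r}$, and set

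$$w(P,Q)=\frac{V'(m+r)-V'(m-r)}{\sinh r},\tag{2.6}$$

with the value $2V''(m)$ at $r=0$.

**LEMMA 2.6.** *If $V$ is elementary and $0<P_0<\cdots<P_n<e^LP_0$, then the array $w(P_i,P_j)$, $i<j$, is uncrossing.*

PROOF. By (2.5),

$$w(P,Q)=2(\det P\det Q)^{1/2}\,C(P,Q),\qquad C(P,Q)=\sum_\zeta\frac{\mu_\zeta\,\zeta}{\det(Q-\zeta P)}.$$

Each $Q-\zeta P$ is positive or negative definite, so every term is positive. The factors $\det P_i$ cancel in (2.2), and we may work with either $w$ or $C$.

Fix $i<j<k<l$. Put $A=P_j-P_i$ and $B=P_l-P_k$. For $0\le s,t\le1$, the matrices $P=P_j-sA$ and $Q=P_k+tB$ satisfy $P<Q<e^LP$. With $R_\zeta=(Q-\zeta P)^{-1}$ and $\ell_\zeta=-\log\det(Q-\zeta P)$,

$$\partial_s\ell_\zeta=-\operatorname{tr}(\zeta R_\zeta A),\qquad \partial_t\ell_\zeta=-\operatorname{tr}(R_\zeta B),\qquad \partial_s\partial_t\ell_\zeta=\zeta\operatorname{tr}(R_\zeta AR_\zeta B)\ge0.$$

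Give $\zeta$ probability proportional to its term in $C(P,Q)$. Then

$$\partial_s\partial_t\log C=E(\partial_s\partial_t\ell_\zeta)+\operatorname{Cov}(\partial_s\ell_\zeta,\partial_t\ell_\zeta).\tag{2.7}$$

List the values $\zeta\ge e^L$ in increasing order, followed by the values $\zeta\le1$ in increasing order. For $1<X<e^L$, both $1/(X-\zeta)$ and $\zeta/(X-\zeta)=X/(X-\zeta)-1$ increase along this list. Diagonalizing $P^{-1/2}QP^{-1/2}$ shows that $R_\zeta$ and $\zeta R_\zeta$ increase along it in the matrix order. By Tchebycheff's inequality, (2.7) is nonnegative. Integration over the unit square gives the first inequality in (2.2).

If $L=\infty$, every $\zeta$ is at most $1$, so $C$ increases in $P$ and decreases in $Q$. Thus $C(P_i,P_k)\le C(P_i,P_j)$ and $C(P_j,P_l)\le C(P_k,P_l)$, which gives the second inequality. If $L<\infty$, the symmetry of $V''$ gives $w(Q,e^LP)=w(P,Q)$. The second inequality is then the first one applied to $P_j<P_k<P_l<e^LP_i$. □

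Next fix distinct indices $o,p$. Let $u\in\mathbb R^n$ and $z\in\mathbb C^n$ have coordinates indexed by $i\ne o$, and put $u_o=z_o=0$. Write $e_p$ for the $p$th unit vector. Define

$$B_{ij}=\cosh(u_i-u_j)+\tfrac12e^{u_i+u_j}|z_i-z_j|^2,$$

and let $D=D(u,w)$ be the $n\times n$ matrix of the quadratic form

$$\sum_{i<j}w_{ij}e^{u_i+u_j}(v_i-v_j)^2,\qquad v_o=0.$$

Each $w_{ij}$ multiplies a matrix of rank one. Hence the adjugate matrix has an expansion $\operatorname{adj}D=\sum_IM_I(u)\prod_{ij\in I}w_{ij}$ over sets $I$ of pairs.

**LEMMA 2.7.** *Let $\phi_{ij}$, $i<j$, be compactly supported $C^1$ functions on $[1,\infty)$. Let $F$ be a bounded $C^1$ function with bounded gradient. Then*

$$\begin{aligned}&\int F(u)\sinh u_p\prod_{i<j}\phi_{ij}(\cosh(u_i-u_j))\,du\\&\quad=\frac1{(2\pi)^n}\iint e^{u_p}\sum_I\nabla F^{\mathsf T}M_I(u)\,e_p\prod_{ij\in I}\{-\phi_{ij}'(B_{ij})\}\prod_{ij\notin I}\phi_{ij}(B_{ij})\,dz\,du.\end{aligned}\tag{2.8}$$

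PROOF. We first verify (2.8) for $\phi_{ij}(B)=e^{-w_{ij}B}$ with constants $w_{ij}>0$. Put $c_{ij}=w_{ij}e^{u_i+u_j}$ and $U=\sum_{i<j} w_{ij}\cosh(u_i-u_j)$. Let $\Gamma=D^{-1}$, extended by zero in row and column $o$, and consider the vector field $\xi=e^{u_p}\Gamma e_p$.

With $y_i=\frac12(1-e^{-2u_i})$ we have $c_{ij}(y_i-y_j)=w_{ij}\sinh(u_i-u_j)$. Thus $\nabla U=Dy$, and

$$\xi\cdot\nabla U=e^{u_p}y_p=\sinh u_p.$$

Differentiating the inverse matrix and pairing the terms $(i,j)$ and $(j,i)$ gives

$$\begin{aligned}\sum_{i\ne o}\frac{\partial\Gamma_{ip}}{\partial u_i}&=-\sum_i\sum_{j\ne i}c_{ij}(\Gamma_{ii}-\Gamma_{ij})(\Gamma_{ip}-\Gamma_{jp})\\&=-\sum_{i<j}c_{ij}(\Gamma_{ii}-\Gamma_{jj})(\Gamma_{ip}-\Gamma_{jp})=-\Gamma_{pp},\end{aligned}$$

where the last step uses $D\Gamma e_p=e_p$. It follows that $\operatorname{div}\xi=0$. Since $\xi$ grows at most exponentially, integration by parts yields

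$$\int F\sinh u_p\,e^{-U}du=\int e^{u_p}\,\nabla F^{\mathsf T}D^{-1}e_p\,e^{-U}du.$$

This is (2.8), because $D^{-1}=\operatorname{adj}D/\det D$ and

$$\int_{\mathbb C^n}\exp\Big(-\sum_{i<j}w_{ij}B_{ij}\Big)dz=\frac{(2\pi)^ne^{-U}}{\det D}.$$

Both sides of (2.8) are linear in each $\phi_{ij}$, so the identity extends to finite linear combinations of $e^{-B},e^{-2B},\dots$. For compactly supported $\phi$, approximate $t^{-1}\phi(-\log t)$ by polynomials in $C^1[0,e^{-1}]$. This gives such combinations $\phi_k$ with $|\phi_k-\phi|+|\phi_k'-\phi'|\le\varepsilon_ke^{-B}$ and $\varepsilon_k\to0$. Dominated convergence completes the proof. □

The last lemma passes from functions of one coordinate to functions of many. A *box* is a product of intervals.

**LEMMA 2.8.** *Let $G$ be a bounded random vector with constant coordinate sum. Suppose that, conditionally on any box of positive probability,*

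$$\operatorname{Cov}\{f(G_a,\,a\ne p),\,g(G_p)\}\le0\tag{2.9}$$

*for all $p$ and all continuous increasing $f,g$. Then $G$ is NA.*

PROOF. Let $\mathcal C$ be the weak closure of these conditional laws. It is compact, and its members satisfy (2.9) and have constant coordinate sum. If $\nu\in\mathcal C$, $\nu(G_a=t)=0$ and $0<\nu(G_a>t)<1$, then both conditional laws of $\nu$ given $1\{G_a>t\}$ belong to $\mathcal C$.

Let $f,g$ be continuous increasing functions of the coordinates in a set $A$ and in its complement, respectively. Fix $\varepsilon>0$, and let $\nu\in\mathcal C$ maximize

$$\Psi(\nu)=\operatorname{Cov}_\nu(f,g)-\varepsilon\sum_{a\in A}\operatorname{Var}_\nu G_a.$$

Suppose some $G_a$, $a\in A$, is nondegenerate under $\nu$. By (2.9),

$$\sum_{a\in A}\operatorname{Cov}_\nu(f,G_a)=-\sum_{a\notin A}\operatorname{Cov}_\nu(f,G_a)\ge0.$$

So $\operatorname{Cov}_\nu(f,G_a)\ge0$ for some nondegenerate $G_a$ with $a\in A$. This covariance equals $\int\operatorname{Cov}_\nu(f,1\{G_a>t\})\,dt$. Hence there is a $t$ as in the first paragraph for which $Z=1\{G_a>t\}$ has $\operatorname{Cov}_\nu(f,Z)\ge0$. On the other hand, $\operatorname{Cov}_\nu(g,Z)\le0$ by (2.9).

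Since $Z$ is binary, the last term of (1.1) is at most zero. Conditioning on $Z$ also strictly lowers the expected sum of variances. One of the two conditional laws therefore has a larger value of $\Psi$, a contradiction.

Thus all $G_a$, $a\in A$, are degenerate under $\nu$, and the maximum of $\Psi$ is zero. Apply this to the law of $G$ and let $\varepsilon\downarrow0$. □

PROOF OF THEOREM 2.4. Conditioning on a box multiplies the $h_a$ by indicators of intervals, and so preserves the form (2.1). By truncation and Lemma 2.8, it suffices to prove (2.9) for every such law with bounded support.

*Reduction.* Inequality (2.9) for bounded continuous functions survives weak limits. Truncate each $h_a$ and convolve it with a narrow smooth log concave bump. We may thus assume that the $h_a$ are smooth and compactly supported, and that they force $G_1,\dots,G_n>\varepsilon$ and $x_n-x_0<M$, where $\varepsilon>0$ and $M<L$. We may also take $f$ smooth and bounded, with bounded gradient.

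On $[\varepsilon,M]$, the function (2.3) is a uniform limit of finite positive sums of kernels $S_\lambda(t-u)^{-2}$ with a common $\lambda>0$. The exponential terms arise from rescaled atoms tending to $\mp\infty$, and the case $\lambda=0$ arises as $\lambda\downarrow0$. If $L<\infty$, average each approximant with its reflection. After a change of scale, we may therefore assume that $V$ is elementary.

Take a smooth cutoff $\chi\ge0$, compactly supported in $(0,L)$ and equal to $1$ on $[\varepsilon,M]$. The density is proportional to $\prod_{i<j}W_{ij}(x_j-x_i)$, where $W_{ij}=\chi e^{-b_{ij}V}$ is multiplied by $h_a(t)$ for the pair $(a-1,a)$, $a\ge1$, and by $h_0(-t)$ for the pair $(0,n)$.

*Two copies.* Let $G'$ be an independent copy of $G$. We claim that

$$E\big[\{f(G)-f(G')\}\sinh\tfrac12(G_p-G_p')\big]\le0.\tag{2.10}$$

Put $o=p-1$ modulo $n+1$, and translate both configurations so that point $o$ is at the origin. Write them as $m+u$ and $m-u$, and fix $m$. Up to a positive constant, the integral over $u$ in (2.10) is the left side of (2.8), with

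$$F(u)=f(m+u)-f(m-u),\qquad \phi_{ij}(\cosh r)=W_{ij}(m_j-m_i+r)\,W_{ij}(m_j-m_i-r).$$

Here $f$ is regarded as a function of the configuration. The last product is smooth and even in $r$, so $\phi_{ij}$ is $C^1$ on $[1,\infty)$.

If $B_{ij}>1$ and $\phi_{ij}(B_{ij})=0$, then $\phi_{ij}'(B_{ij})=0$, since $\phi_{ij}\ge0$. Apart from a null set, the right side of (2.8) thus involves only points where every $\phi_{ij}(B_{ij})$ is positive. At such a point the integrand is

$$e^{u_p}\det D\,\prod_{i<j}\phi_{ij}(B_{ij})\;\nabla F^{\mathsf T}D^{-1}e_p,\qquad w_{ij}=-\frac{\phi_{ij}'(B_{ij})}{\phi_{ij}(B_{ij})};\tag{2.11}$$

we shall see at once that these $w_{ij}$ are positive, so that $D$ is positive definite.

*The sign of the integrand.* Define

$$P_i=e^{m_i}\begin{pmatrix}e^{-u_i}+e^{u_i}|z_i|^2&e^{u_i}z_i\\ e^{u_i}\bar z_i&e^{u_i}\end{pmatrix}.$$

Then $\det P_i=e^{2m_i}$ and $\operatorname{tr}(P_i^{-1}P_j)=2e^{m_j-m_i}B_{ij}$. So $P_i^{-1}P_j$ has eigenvalues $e^{m_j-m_i\pm r_{ij}}$, where $\cosh r_{ij}=B_{ij}$.

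Positivity of the factors $h_a$ forces $P_a>e^\varepsilon P_{a-1}$ for $1\le a\le n$, and $P_n<e^MP_0$. Consequently $e^\varepsilon P_i<P_j<e^MP_i$ for all $i<j$. Every $m_j-m_i\pm r_{ij}$ therefore lies in $(\varepsilon,M)$, where $\chi=1$. It follows that

$$w_{ij}=b_{ij}\,w(P_i,P_j)+\kappa_{ij},$$

where $\kappa_{ij}$ comes from the convex functions $-\log h_a$. It is nonnegative, and vanishes unless $i,j$ are cyclic neighbors. By Lemma 2.6 and Properties $U_2$ and $U_3$, the conductances $c_{ij}=w_{ij}e^{u_i+u_j}$ are uncrossing.

The vector $v=D^{-1}e_p$, with $v_o=0$, satisfies $\sum_{j\neq i}c_{ij}(v_i-v_j)=0$ for $i\ne o,p$, and $v_p>0$. By Property $U_1$ and Lemma 2.5, $v_a\le v_{a-1}$ for every $a\ne p$. Since $f$ is increasing and does not involve $G_p$,

$$\nabla F^{\mathsf T}v=\sum_{a\ne p}\Big\{\frac{\partial f}{\partial G_a}(m+u)+\frac{\partial f}{\partial G_a}(m-u)\Big\}(v_a-v_{a-1})\le0.$$

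Hence (2.11) is at most zero, which proves (2.10).

*Conclusion.* The function $\psi(t)=E(f\mid G_p=t)$ is smooth on the open interval where $G_p$ has positive density. Suppose $\psi'(t_0)>0$. Multiply $h_p$ by a smooth log concave bump supported in an interval about $t_0$ on which $\psi'>0$. This leaves $\psi$ unchanged there, and (2.10) holds for the new law. But its left side equals

$$E\big[\{\psi(G_p)-\psi(G_p')\}\sinh\tfrac12(G_p-G_p')\big]>0,$$

a contradiction. So $\psi$ is decreasing, and Tchebycheff's inequality gives (2.9). □

We turn to the converse.

**THEOREM 2.9.** *Let $V$ be $C^2$ with $V''>0$ on $(0,L)$. Suppose that every law* (2.1) *with couplings $q_iq_jb_{ij}$ is NA, for all positive charges and all log concave weights. Then $b_{ij}V''(x_j-x_i)$ is uncrossing for every configuration $x$. In particular, $(b_{ij})$ is uncrossing. If $n\ge3$ and $b_{ij}\equiv1$, then $\log V''$ is convex.*

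PROOF. Fix $x$ and the charges. Let $\theta$ be the gradient at $x$ of $\sum_{i<j} q_iq_jb_{ij}V(x_j-x_i)$ with respect to $(G_1,\dots,G_n)$. Use the charges $\sqrt N q_i$, with $h_0=1$ and $h_a(t)=e^{N\theta_at}$. By Laplace's method, $\sqrt N$ times the deviation from $x$ converges in law to a normal vector $y$, taken up to translation, with density proportional to

$$\exp\Big\{-\tfrac12\sum_{i<j}c_{ij}(y_i-y_j)^2\Big\},\qquad c_{ij}=q_iq_jb_{ij}V''(x_j-x_i).$$

The increments of $y$ are NA. Hence $\operatorname{Cov}(y_j-y_i,\,y_l-y_k)\le0$ for $i<j<k<l$.

Now let all other charges tend to zero. The quadratic form for the four remaining coordinates is obtained by minimizing over the others, so it tends to that of the network on $\{i,j,k,l\}$ alone. By Cramer's rule, the covariance in that network is a positive multiple of $c_{ik}c_{jl}-c_{il}c_{jk}$. This gives the first inequality in (2.2). The pair $y_k-y_j$, $y_i-y_l$ gives the second.

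To remove $V''$, let $x_j-x_i$ and $x_l-x_k$ tend to zero in the first inequality, and let $x_k-x_j$ tend to zero in the second. When $b_{ij}\equiv1$, the first inequality reads $V''(r+s)V''(s+t)\le V''(s)V''(r+s+t)$, which is convexity of $\log V''$. □

REMARK 2.10. Theorem 2.4 remains true when the span $x_n-x_0$ is fixed at an interior point of its range. To see this, restrict $h_0$ to a shrinking interval and take the weak limit. If also $b_{ij}\to0$, we recover Theorem 2.8 of Joag-Dev and Proschan for positive variables with densities.

REMARK 2.11. For admissible $V$, Theorems 2.4 and 2.9 identify exactly the couplings for which NA holds with all charges and weights. For the potentials a gap remains. If $V''(t)=t^{-s-2}$ with $s>0$, then $\log V''$ is convex, but $V$ is not admissible, since (2.3) is $O(t^{-2})$ at zero. We have not decided whether NA holds in that case.

## 3. Applications.

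**3.1. Screened interactions.** The potential $V(t)=e^{-\lambda t}$, $\lambda>0$, is the screened Coulomb interaction in one dimension. It is admissible on the line. Its periodic version is a multiple of $\cosh\lambda(t-L/2)$, which is admissible on $(0,L)$.

Thus ordered particles with energy $\sum_{i<j}q_iq_jV(x_j-x_i)$ have NA spacings, for all positive charges and at every temperature. This holds on a circle, at fixed span, or at fixed pressure. Hard cores and further convex interactions between neighbors can be included in the $h_a$. The same conclusion holds on the line for $V(t)=-\log(1-e^{-\lambda t})$, for which $\mu$ is a unit mass at $0$.

**3.2. Riesz gases.** For $-2<s<0$,

$$t^{-s-2}=C_s\int_0^\infty\frac{u^{-s-1}}{(t+u)^2}\,du,\qquad C_s>0.$$

Hence $V''(t)=t^{-s-2}$ is admissible with $\lambda=0$. The endpoints $s=-2$ and $s=0$ are admissible by inspection. This covers $-\log t$, the potentials $-t^\gamma$ for $0<\gamma<1$, and $t^\gamma$ for $1<\gamma\le2$.

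For equal charges a harmonic trap only adds a constant to $V''$, because

$$\sum_ix_i^2=\frac1{n+1}\sum_{i<j}(x_j-x_i)^2+(n+1)\bar x^2.$$

So the trapped gases have NA spacings. For $-1<s\le0$, the periodic kernel $V''(t)=\sum_{k\in\mathbb Z}|t+kL|^{-s-2}$ is admissible on $(0,L)$, and the circular gases have NA spacings too. At $s=0$ these are the Gaussian and circular $\beta$-ensembles.

**3.3. Ratios of successive eigenvalues.** Let $0<t_1<\cdots<t_n$ have density proportional to

$$\prod_{i<j}(t_j-t_i)^\beta\prod_it_i^{\gamma}\,\omega(t_i),\qquad\beta>0,\ \gamma>-1,$$

where either $\omega(t)=e^{-t}$, or $\omega(t)=(1-t)^\delta$ on $(0,1)$ with $\delta\ge0$. Up to scale, the first case includes the eigenvalues of every nonsingular real or complex Wishart matrix with identity covariance. The second includes the null roots in multivariate analysis of variance, for the stated range of exponents.

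*The variables*

$$t_1,\quad t_2/t_1,\quad\dots,\quad t_n/t_{n-1},\quad 1/t_n$$

*are NA.*

PROOF. Consider the second case with $\delta>0$. Put $x_{i-1}=\log t_i$ and $x_n=0$, so that the listed variables are $e^{G_0},\dots,e^{G_n}$. Write $t_j-t_i=t_j(1-t_i/t_j)$. The density then takes the form (2.1), with $V(t)=-\log(1-e^{-t})$ and charges $q_0=\cdots=q_{n-1}=\sqrt\beta$, $q_n=\delta/\sqrt\beta$. The remaining factors, including the Jacobian, are powers of the $t_i$, and hence exponential weights in the $G_a$. Theorem 2.4 applies.

Letting $\delta\downarrow0$ covers $\delta=0$. Replacing $t_i$ by $\delta t_i$ and letting $\delta\to\infty$ gives the first case. □

The eigenvalues themselves are positively associated (see Karlin and Rinott, 1980), so the two kinds of dependence occur in one model.

As a consequence, consider a test that rejects when $t_{i+1}/t_i>c_i$ for some $i$, and let $\pi$ be the sum of the probabilities of these events. NA bounds the probability of acceptance by the product of the marginal probabilities. Therefore

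$$1-e^{-\pi}\le P(\text{rejection})\le\pi.\tag{3.1}$$

A Bonferroni level of $.05$ thus gives a true level above $.0487$, in every dimension.

**3.4. Grouped categorical data.** Let $p_1,\dots,p_n$ be the probabilities of ordered categories, with a uniform prior on the simplex. Suppose $b_{ij}$ observations are known only to lie in categories $i+1,\dots,j$, the grouping being noninformative. The posterior density is proportional to

$$\prod_{i<j}(p_{i+1}+\cdots+p_j)^{b_{ij}}.$$

Apply Remark 2.10 with $V=-\log t$. The posterior is NA whenever the counts form an uncrossing array; the entry $b_{0n}$ may be chosen freely. For example, it suffices that $b_{ij}$ be a positive, decreasing, log convex function of the width $j-i$.

**3.5. Inequalities for spacings.** Under Theorem 2.4, all covariances between distinct $G_a$ are at most zero, and the $G_a$ sum to zero. Hence

$$\sum_{b\ne a}|\operatorname{Cov}(G_a,G_b)|=\operatorname{Var}G_a,$$

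however long the range of the interaction.

Next let $N$ count the indices $1\le a\le n$ with $G_a>c_a$, for arbitrary thresholds $c_a$. By NA, the moment generating function of $N$ is at most that of a sum of independent indicators with the same means. Hoeffding's argument then gives

$$P(|N-EN|\ge t)\le2e^{-2t^2/n},\qquad t>0.$$

This bound is the same for every admissible potential and every temperature.

## REFERENCES

BOURSIER, J. (2022). Decay of correlations and thermodynamic limit for the circular Riesz gas. arXiv:2209.00396.

BRYDGES, D. C. and IMBRIE, J. Z. (2003). Branched polymers and dimensional reduction. *Ann. of Math.* **158** 1019–1039.

CURTIS, E. B., INGERMAN, D. and MORROW, J. A. (1998). Circular planar graphs and resistor networks. *Linear Algebra Appl.* **283** 115–150.

DISERTORI, M., SPENCER, T. and ZIRNBAUER, M. R. (2010). Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model. *Comm. Math. Phys.* **300** 435–486.

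EFRON, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** 272–279.

FEDER, T. and MIHAIL, M. (1992). Balanced matroids. *Proc. 24th ACM Symp. Theory of Computing* 26–38.

GINIBRE, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* **16** 310–328.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

JOHNSTON, S. G. G. (2026). Log-concavity and concentration bounds for $\beta$-ensemble gaps. arXiv:2601.04869.

KARLIN, S. and RINOTT, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* **10** 467–498.

LI, X., HU, X. and LI, Z. (2008). TP$_2$ dependence of sample spacings with applications. *Probab. Engrg. Inform. Sci.* **22**.

PARISI, G. and SOURLAS, N. (1979). Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.* **43** 744–745.

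PEI, Y. R. (2026). Uniform displacement bounds and Gibbs limits for periodic one-dimensional Riesz gases. arXiv:2609.28503.

RISER, R., TIAN, P. and KANZIEPER, E. (2023). Power spectra and autocovariances of level spacings beyond the Dyson conjecture. *Phys. Rev. E* **107** L032201.
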